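# Self-Stabilization of Repeated Balls-into-Bins on Connected Regular Graphs Needs Polynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated balls-into-bins process on a graph, $n$ balls occupy $n$ vertices, and in each round every non-empty vertex passes one ball to a random neighbor. Becchetti, Clementi, Natale, Pasquale and Posta proved that the process is *stable* on the complete graph: from any configuration with maximum load $O(\log n)$, the load stays $O(\log n)$ for polynomially many rounds, with high probability. They conjectured that logarithmic load persists on all regular graphs.

We show that stability in this sense fails on *every* connected regular graph of degree $n^{o(1)}$. On any connected $d$-regular graph, and for any integer $L$ between $\log n$ and $n$, some configuration with maximum load $L$ leads to load $\Omega(L+\log n\sqrt{L/\log d})$, with high probability. We prove a matching upper bound, over any polynomial period, on expanders whose non-trivial eigenvalues are $d^{-\Omega(1)}$ in absolute value. On bounded-degree expanders of this kind, the worst load reached from a logarithmic one is thus $\Theta(\log^{3/2}n)$.

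## 1 Introduction

Let $G=(V,E)$ be a simple $d$-regular graph with $n$ vertices and $d\ge2$. The vertices are *bins*, and together they hold $n$ balls. In one round of the *repeated balls-into-bins* process, all non-empty bins simultaneously release one ball each. Each released ball moves to an independent, uniformly random neighbor. We write $Q_u^{(t)}$ for the load of bin $u$ after $t$ rounds and $M^{(t)}$ for the maximum load. Neither depends on the queueing strategy. Logarithms are natural, and "w.h.p." means with probability $1-n^{-\Omega(1)}$.

Becchetti et al. [2] call a configuration *legitimate* when its maximum load is $O(\log n)$. Their notion of self-stabilization has two parts: the process must reach a legitimate configuration from anywhere, and it must remain legitimate from any legitimate start. We study the second part.

Given a threshold $f=f(n)$ with $\log n\le f\le n$, we call the process on a sequence of graphs *$f$-stable* if the following holds. For all constants $\beta,c$ there is a constant $\beta'$ such that, from every configuration with maximum load at most $\beta f$, w.h.p. $M^{(t)}\le\beta' f$ for all $t\le n^c$. *Stable* means $(\log n)$-stable.

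The main theorem of [2] gives self-stabilization on the complete graph with loops. That paper closes by conjecturing that the load stays logarithmic for a long period on every regular graph. It also identifies the obstacle: outside the complete graph, the location of the empty bins matters as well as their number. A companion note [3] reports that intuition and simulations point to self-stabilization on the ring.

**Our Results.** We show that this obstacle cannot be overcome on any sparse connected regular graph. On every connected $d$-regular graph, some legitimate configuration w.h.p. produces load
$$\Omega\Big(\log n\,\sqrt{\log n/\log d}\Big)$$
within polylogarithmically many rounds (Theorem 1). This is $\Omega(\log^{3/2}n)$ for bounded degree, and it is $\omega(\log n)$ whenever $d=n^{o(1)}$. So the process is not stable on rings, fixed-dimensional tori, hypercubes or bounded-degree expanders.

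The bound is best possible. Call a family of regular graphs *strong expanders* if the non-trivial eigenvalues of the random walk are at most $d^{-\gamma}$ in absolute value, for a fixed $\gamma>0$. This covers all bounded-degree families with a two-sided spectral gap. On strong expanders, for $\log n\le L\le n$, the worst load reached in polynomial time from maximum load $L$ is
$$\Theta\Big(L+\log n\,\sqrt{L/\log d}\Big).$$
Hence the process is $f$-stable there exactly when $f=\Omega(\log^2n/\log d)$ (Theorem 7 and Corollary 10).

Together with Theorem 11, this describes stability on connected regular graphs as a function of the degree.

| Degree | Is the process stable? |
|---|---|
| $d=n^{o(1)}$ | On no graph |
| $n^{\Omega(1)}\le d=o(n)$ | On strong expanders, but not on all graphs |
| $d=\Omega(n)$ | On every graph |

Our lower bounds concern worst-case legitimate starts, as do the definition and the theorem of [2]. They refute the conjecture in that form. They say nothing about the weaker statements obtained by starting from one ball per bin or from equilibrium.

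**Related Work.**

\- *Repeated balls-into-bins.* On the complete graph with $n\le m\le\mathrm{poly}(n)$ balls, Los and Sauerwald [12] show that the maximum load is $\Theta(\frac mn\log n)$. Their lower bound is the closest earlier result. It observes that if few bins are empty for $T$ rounds, then some bin receives a surplus of order $\sqrt{T\log n}$. This idea is our starting point, and Theorem 11(a) adapts their argument directly. Cancrini and Posta [7] bound the mixing time on the complete graph. For regular graphs, [4] gives an $O(\sqrt t)$ bound after $t$ rounds. We know of no earlier superlogarithmic lower bound for $n$ balls on a regular graph from a legitimate start.

\- *Queueing networks.* Networks with constant service times have been compared with product-form networks by Stamoulis and Tsitsiklis [16] and by Harchol-Balter and Wolfe [10], to obtain upper bounds on delay. We use a comparison of this type, with a time lag, to obtain a lower bound on one queue.

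\- *Random walks and sandpiles.* We borrow the stack representation of Diaconis and Fulton [8], the hitting distance of Blachère and Brofferio [5], and the divisible sandpile of Levine and Peres [13]. The link between obstacle problems and optimal stopping, used in Lemma 4, is classical; see [6] for its use with sandpiles.

## 2 Instability on sparse regular graphs

Let $P$ be the transition matrix of the simple random walk $(X_t)$ on $G$. We give each bin $w$ a *stack* $\xi_w(1),\xi_w(2),\dots$ of independent samples from $P(w,\cdot)$. The $i$-th ball released by $w$ goes to $\xi_w(i)$.

Let $N_{wu}(j)$ count the entries equal to $u$ among the first $j$ entries of this stack. Let $U_w(t)$ be the number of balls that $w$ releases in the first $t$ rounds. Then
$$Q_u^{(t)}=Q_u^{(0)}+\sum_wN_{wu}(U_w(t))-U_u(t).\tag{1}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $G$ be a connected $d$-regular graph on $n$ vertices, and let $L$ be an integer with $\log n\le L\le n$. There is a configuration of $n$ balls with maximum load $L$ from which, with probability at least $1-\exp(-n^{1/4}/4)$,*
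$$\max_{0\le t\le L^3}M^{(t)}\ \ge\ c\Big(L+\log n\,\sqrt{L/\log d}\Big).$$

### Overview of the analysis

Put $L$ balls in every bin of a region of size $n^{\Omega(1)}$ around a target bin $v$. The center of the region should stay busy for at least $T\approx L\log n/\log d$ rounds. With polynomially small probability, $v$ should then collect a surplus of $\sqrt{T\log n}$ balls.

The difficulty is that this surplus is much larger than $L$. If it is taken from a few bins near $v$, those bins empty and the supply stops. It must be drawn from many bins, which is expensive on graphs such as the ring. Paying for this can require $T\gg L^2$, and over such a period bins also empty by chance. We handle these problems in three steps.

*i)* We show that the process keeps up with a suitable stationary Jackson network. This reduces the problem to choosing service rates and a routing matrix that satisfy some linear inequalities.

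*ii)* We find many targets $v$ whose Green function $R$ is nearly minimal in a large surrounding region. Drawing balls to $v$ costs a factor $R$ more than on an expander, but the region also stays busy $R$ times longer. The two factors cancel.

*iii)* We bias the routing toward $v$ at a relative entropy cost of at most $\frac18\log n$. Each region then succeeds with probability $\Omega(n^{-1/4})$ under the true routing, and there are $\sqrt n$ independent regions.

### 2.1 Coupling with a Jackson network

Fix a set $S\subseteq V$, a bin $v\in S$ and a time $T$. We say that the stacks of $S$ *force load $x$* if $Q_v^{(T)}\ge x$ for every choice of the other stacks and every initial configuration with at least $L$ balls in each bin of $S$. This event depends only on the first $T$ entries of the stacks of $S$.

We use the following classical facts [11, Chapter 2]. Consider a finite network of exponential single-server queues with Poisson external arrivals and Markov routing, which every customer eventually leaves. Suppose that the solution $a$ of the traffic equations and the service rates $\mu$ satisfy $0<a(u)<\mu(u)$. Then there is a stationary distribution in which queue $u$ has length at least $j$ with probability $(a(u)/\mu(u))^j$. In stationarity, the streams of customers leaving the network from the different nodes are independent Poisson processes.

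**Lemma 2.** *There is an absolute constant $\alpha>0$ such that the following holds for large $L$. Let $G$ be connected, and let $\tilde P$ be a stochastic matrix with $P/2\le\tilde P\le2P$. Let $a:V\to[0,1)$ have support $S$, and put*
$$b(u)=\sum_wa(w)\tilde P(w,u)-a(u).$$
*Suppose that, for some $\delta\in(0,1)$ and some integer $T\ge1$,*
$$a(v)=1-\delta,\qquad b(v)\ge2\delta,\qquad b(u)\ge-\frac{L}{50T}\quad\text{for all }u\in S.$$
*If the stacks are sampled from $\tilde P$, then the stacks of $S$ force load $\delta T/2$ with probability at least*
$$1-2e^{-\alpha\delta L}-4T\sum_{u\in S\setminus\{v\}}e^{-\alpha L(1-a(u))}.$$

*Proof.* Let $S'=S\setminus\{v\}$. We run the following continuous-time network on the same stacks.

> **Auxiliary network.**
> - Bin $v$ emits customers at the times of a Poisson process of rate $1-\delta$.
> - Each $u\in S'$ is an exponential server of rate $(1+a(u))/2$. It receives *extra* customers from outside at Poisson rate $\max\{0,-b(u)\}$.
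> - The $i$-th customer to depart from $w\in S$ is *addressed* to $\xi_w(i)$.
> - A customer addressed to $u\in S'$ joins the queue at $u$ with probability $a(u)/\max\{a(u),a(u)+b(u)\}$. All other addressed customers, including those addressed to $v$, leave the network.

Every customer eventually leaves, because $G$ is connected. By construction, $a$ solves the traffic equations on $S'$. We start the network in stationarity.

Let $D_w(t)$ count the departures from $w$ during $(0,t]$, and let $I_u(t)=\sum_{w\in S}N_{wu}(D_w(t))$ count the customers addressed to $u$. Both are zero for $t\le0$. The process $I_v$ is obtained by independently thinning the exit streams. It is therefore Poisson, with rate $a(v)+b(v)\ge1+\delta$.

Let $h=\lfloor L/20\rfloor$. Consider the following conditions, the first three for every $u\in S'$.

1. The initial queue at $u$ and the number of extra customers at $u$ up to time $T$ are each at most $L/8$.
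2. $I_u(s+1)-I_u(s-h)\le L/2$ for all integers $0\le s<T$.
3. $D_u(t)-D_u(s)\le t-s+h$ for all integers $0\le s<t\le T$.
4. $D_v(t)\le t+h$ and $I_v(t)\ge(1+\delta/2)t-h$ for all $t\ge0$.

The initial queue exceeds $L/8$ with probability at most $e^{-(1-a(u))L/16}$. The number of extra customers is Poisson with mean at most $L/50$. The intensity of $I_u$ is at most $\sum_w\tilde P(w,u)\le2$, so each increment in condition 2 is dominated by a Poisson variable of mean $2(h+1)\le L/8$. Each of these Poisson bounds fails with probability $e^{-\Omega(L)}$.

By Lemma 13 in the appendix, condition 3 fails for a given $s$ with probability at most $e^{-(1-a(u))h/2}$, and condition 4 fails with probability at most $2e^{-\delta h/2}$. So all the conditions hold with the stated probability.

Assume that they hold. Fix any stacks outside $S$ and any initial configuration with at least $L$ balls in each bin of $S$. We prove by induction on $t\le T$ that
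$$U_u(t)\ge D_u(t-h)\qquad\text{for all }u\in S.\tag{2}$$
This is clear for $t=0$. If it holds at all times $s<t$, then (1) gives
$$Q_u^{(s)}\ge L+I_u(s-h)-U_u(s)\qquad(u\in S,\ s<t).\tag{3}$$

If $u$ is non-empty at all times $s<t$, then $U_u(t)=t\ge D_u(t-h)$ by condition 3 or 4. This case always applies to $v$, since (3) and condition 4 give $Q_v^{(s)}\ge L-2h>0$.

Otherwise $u\in S'$. Let $s<t$ be the last time at which $u$ is empty. By (3) and conditions 2 and 1,
$$U_u(s)\ge L+I_u(s-h)\ge L/2+I_u(s+1)\ge D_u(s+1).$$
Hence $U_u(t)=U_u(s)+(t-s-1)\ge D_u(s+1)+(t-s-1)$. The right side is at least $D_u(t-h)$, by monotonicity if $t-h\le s+1$ and by condition 3 otherwise. This proves (2).

Finally, (1), (2) and condition 4 give
$$Q_v^{(T)}\ge L+(1+\delta/2)(T-h)-h-T\ge\delta T/2.\qquad\square$$

### 2.2 On the choice of the target bins

Let $\eta\le1/10$ be a small absolute constant. In the rest of Section 2, constants hidden by $O(\cdot)$ do not depend on $\eta$. Set
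$$\Delta=\log(4d),\qquad r=\frac{\eta\log n}{\Delta},\qquad k=\Big\lfloor\frac{\eta\log n}{\sqrt{L\Delta}}\Big\rfloor .$$
Our goal is a load of order $kL$. If $k<72$, Theorem 1 holds at time $0$ for any configuration with maximum load $L$. So we assume $k\ge72$. Then
$$L\le\log^2n,\qquad r\le\eta L,\qquad k^2\le\eta r\le\log n,\qquad Lk^2/r\le\eta\log n.\tag{4}$$

Let $z=1-k^{-2}$, and let $\tau_w$ be the hitting time of $w$. Define
$$\Gamma(u,w)=\sum_{t\ge0}z^tP^t(u,w),\qquad R(u)=\Gamma(u,u),\qquad F(u,w)=\mathbf E_u[z^{\tau_w}]=\frac{\Gamma(u,w)}{R(w)}.$$
These quantities have the following properties.

- $F(u,w)\ge F(u,x)F(x,w)$, by the strong Markov property.
- $F(u,w)\ge1/(2d)$ if $u$ and $w$ are adjacent.
- All row and column sums of $F$ are at most $k^2$, since those of $\Gamma$ equal $k^2$.
- $1\le R(u)\le50k$. This follows from the bound $P^t(u,w)\le\max\{16/\sqrt{t+1},4/n\}$ of Lemma 12, by splitting the sum at $t=k^2$.

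For a bin $v$, define
$$\psi_v(u)=-\log F(u,v),\qquad\Lambda_v=\frac{\eta\log n}{\sqrt{R(v)}},\qquad W(v)=\{u:\psi_v(u)<\Lambda_v\}.$$

**Lemma 3.** *There are $\lceil\sqrt n\rceil$ bins $v$, called targets, whose regions $W(v)$ are pairwise disjoint, have size at most $n^{1/4}$, and satisfy $R(u)\ge R(v)/4$ for all $u\in W(v)$.*

*Proof.* For $o\in V$, let $v=v(o)$ maximize $F(u,o)e^{\Lambda_u}$ over $u\in V$. For every $u$,
$$F(u,v)F(v,o)e^{\Lambda_u}\le F(u,o)e^{\Lambda_u}\le F(v,o)e^{\Lambda_v},$$
so $\Lambda_u\le\Lambda_v+\psi_v(u)$. For $u\in W(v)$ this gives $\Lambda_u\le2\Lambda_v$, that is, $R(u)\ge R(v)/4$.

Comparing $v$ with $u=o$ gives $F(v,o)\ge n^{-\eta}$. Hence $W(v)$ is contained in $C(o)=\{u:F(u,o)\ge n^{-2\eta}\}$. Each set $C(o)$ has at most $k^2n^{2\eta}\le n^{1/4}$ elements, and each bin lies in at most $k^2n^{2\eta}$ of these sets. A greedy choice gives at least $n^{1-4\eta}/k^4\ge\lceil\sqrt n\rceil$ disjoint ones. $\square$

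Fix a target $v$, and write $R,\psi,\Lambda,W$ for $R(v),\psi_v,\Lambda_v,W(v)$. Note that $\Delta/\Lambda=\sqrt R/r$. Put
$$\omega=\frac{2^{20}}{rR}.$$
The next lemma lets the service rates fall from nearly $1$ at $v$ to $0$ outside $W$, while no bin loses balls faster than rate $\omega$.

**Lemma 4.** *There is a function $\varphi:V\to[0,1]$ with*
$$P\varphi\le\varphi+\omega\qquad\text{and}\qquad\min\{1,\psi/\Lambda\}\le\varphi\le(\psi+4\Delta)/\Lambda .$$

*Proof.* Let
$$\varphi(u)=\sup_\sigma\mathbf E_u\big[\min\{1,\psi(X_\sigma)/\Lambda\}-\omega\sigma\big],$$
where $\sigma$ ranges over bounded stopping times. Taking $\sigma=0$ gives the lower bound. Taking one step first gives $\varphi\ge P\varphi-\omega$. For the upper bound, we may assume that $\sigma$ is at most the exit time from $W$, because the reward is then maximal.

Start the walk at some $x\in W$, and let $\tau$ be the first time at which $F(X_t,x)<1/2$. Visits to $x$ from time $\tau$ on contribute at most $R(x)/2$ to $R(x)$. With $s=\lfloor(R/512)^2\rfloor$, Lemma 12 therefore gives
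$$\frac{R(x)}2\le\mathbf E_x\sum_{t<\tau}z^t\mathbf 1\{X_t=x\}\le32\sqrt s+\mathbf P_x(\tau>s)\,R(x).$$
By Lemma 3, $32\sqrt s\le R/16\le R(x)/4$. Thus $\mathbf P_x(\tau\ge s+1)\ge1/4$.

Now cut the walk from $u$ into consecutive blocks. A block that starts at $x$ ends, and the next one starts, when $F(X_t,x)$ first falls below $1/2$. Throughout the block, including its endpoint, $F(X_t,x)\ge1/(4d)$. Hence $\psi(X_t)\le\psi(x)+\Delta$.

Let $J$ be the number of blocks that start strictly before $\sigma$. All of them start in $W$, and $\psi(X_\sigma)\le\psi(u)+J\Delta$. Truncate each block length at $s+1$. The $J$ truncated lengths sum to at most $\sigma+s+1$. Whether a block is counted is known when it starts, and its truncated length then has conditional mean at least $(s+1)/4$. So $\mathbf EJ\le4+4\,\mathbf E\sigma/(s+1)$, and
$$\frac{\mathbf E\,\psi(X_\sigma)}{\Lambda}\le\frac{\psi(u)+4\Delta}{\Lambda}+\frac{4\sqrt R}{r(s+1)}\,\mathbf E\sigma .$$
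The last coefficient is at most $\omega$, since $s+1\ge R^2/2^{18}$. $\square$

### 2.3 Biasing the routing

We first construct a potential that draws balls to $v$ while taking only an $O(1/k)$ share of them from any one bin. Let $B$ be the set of bins within graph distance $k$ of $v$. Inner products are with respect to counting measure.

**Lemma 5.** *There is a function $g:V\to[0,32k]$, supported within distance $k-1$ of $v$, such that*
$$g-P^2g\ge\mathbf 1_v-12/k\qquad\text{and}\qquad\langle g,g-P^2g\rangle\le16R.$$

*Proof.* Let $g_0=\sum_{t<k^2}P^{2t}\mathbf 1_v$. Lemma 12 gives $g_0\le32k$ and
$$g_0-P^2g_0=\mathbf 1_v-P^{2k^2}\mathbf 1_v\ge\mathbf 1_v-12/k.$$
Also $g_0(v)\le z^{-2k^2}R\le16R$.

Iterate the monotone map $y\mapsto\max\{0,P^2y+\mathbf 1_v-12/k\}$ from the zero function. The iterates increase and stay below $g_0$, so they converge to a fixed point $g\le g_0$. Put $\nu=\mathbf 1_v-g+P^2g$. Then $\nu\le12/k$, with equality on the support of $g$. Off the support, $\nu=\mathbf 1_v+P^2g\ge0$. Since $\sum_u\nu(u)=1$, the support has at most $k/12$ elements.

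Link two bins of the support if a two-step walk joins them. In a component not containing $v$, the equation $g=P^2g-12/k$ would fail at a maximum of $g$. So the support is a single component containing $v$, and it lies within distance $k/6$ of $v$. Finally, $\langle g,g-P^2g\rangle=g(v)-\langle g,\nu\rangle\le16R$. $\square$

Set
$$\delta=\frac{k\omega}{36},\qquad T=\Big\lfloor\frac{L}{100\,\omega}\Big\rfloor .$$
By (4) and $R\le50k$, for small $\eta$ and large $n$,
$$\delta k=O(\eta),\qquad\delta L\ge L/r\ge1/\eta,\qquad1\le T\le L^3,\qquad\delta T/2\ge kL/14400.\tag{5}$$

**Lemma 6.** *If $\eta$ is small enough and $n$ is large, there are a set $S$ with $v\in S\subseteq W$ and a stochastic matrix $\tilde P$ such that:*

*(a) when sampled from $\tilde P$, the stacks of $S$ force load $\delta T/2$ with probability at least $1/2$;*

*(b) $T\sum_w\mathrm{KL}\big(\tilde P(w,\cdot)\,\|\,P(w,\cdot)\big)\le\frac18\log n$, where $\mathrm{KL}$ is relative entropy.*

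*Proof.* Define
$$\varepsilon_0=\frac{12\sqrt R}{r}+\delta+\frac{\log^2L}{L},\qquad\varepsilon(u)=\varphi(u)+\varepsilon_0,\qquad\zeta=\varepsilon(v)-\delta .$$
Lemma 4 gives $\varphi(v)\le4\sqrt R/r\le\varepsilon_0/3$, so $0\le\zeta\le\frac43\varepsilon_0$. On $B$ we have $\psi\le k\Delta$, and hence $\varphi\le(k+4)\sqrt R/r=O(\eta)$. We may therefore assume that $\varepsilon\le1/8$ on $B$ and that $96\delta k\le1/8$.

The rates are
$$a_0=\max\{0,1-\varepsilon\},\qquad a(w)=a_0(w)+\zeta\big(\mathbf 1\{w=v\}+P(w,v)\big).$$
These two functions have the same support $S$, and $B\subseteq S\subseteq W$. We have $a(v)=1-\delta$. Since $d\ge2$,
$$1-a(u)\ge\varepsilon(u)-\zeta/2\ge\varepsilon(u)/3\qquad\text{for }u\in S\setminus\{v\}.\tag{6}$$

For $w\in B$, define $\tilde P(w,\cdot)$ by
$$a(w)\tilde P(w,u)=P(w,u)\Big[a_0(w)+\zeta\,\mathbf 1\{v\in\{w,u\}\}+3\delta\big(g(u)-Pg(w)\big)\Big].\tag{7}$$
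For $w\notin B$, let $\tilde P(w,\cdot)=P(w,\cdot)$. Then (7) holds for all $w$, and every row of $\tilde P$ sums to one. For $w\in B$ and $u$ adjacent to $w$,
$$\frac{\tilde P(w,u)}{P(w,u)}-1=\frac{\zeta\big(\mathbf 1\{u=v\}-P(w,v)\big)+3\delta\big(g(u)-Pg(w)\big)}{a(w)}.\tag{8}$$
The numerator is at most $1/4$ in absolute value, and $a(w)\ge7/8$. So $P/2\le\tilde P\le2P$.

(a) Sum (7) over $w$ and subtract $a(u)$. The terms with $\zeta$ cancel, by the symmetry of $P$, leaving
$$b=Pa_0-a_0+3\delta(g-P^2g).$$
On $S$, Lemma 4 gives $Pa_0\ge1-P\varepsilon\ge a_0-\omega$. With Lemma 5, we get $b\ge3\delta\mathbf 1_v-2\omega$ on $S$. Now $2\omega\le L/(50T)$, and $2\omega\le\delta$ because $k\ge72$. So Lemma 2 applies.

Its first error term is at most $2e^{-\alpha/\eta}\le1/4$, by (5). For the second, use (6), the bound $\varphi\ge\psi/\Lambda$ on $S$, and $\Lambda\le\eta L$. If $\eta\le\alpha/3$, that term is at most
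$$4L^3e^{-(\alpha/3)\log^2L}\sum_ue^{-\psi(u)}\le4L^3k^2e^{-(\alpha/3)\log^2L}=o(1).$$

(b) Relative entropy is at most the $\chi^2$-divergence. We have
$$\sum_{w,u}P(w,u)\big(\mathbf 1\{u=v\}-P(w,v)\big)^2\le1$$
and
$$\sum_{w,u}P(w,u)\big(g(u)-Pg(w)\big)^2=\langle g,g-P^2g\rangle\le16R.$$
By (8), the quantity in (b) is therefore $T\cdot O(\varepsilon_0^2+\delta^2R)$. Since $T=O(LrR)$, this is
$$O\Big(\frac{LR^2}{r}+\frac{Lk^2}{r}+\frac{rR\log^4L}{L}\Big)=O(\eta\log n)+O(k\log^4L),$$
by (4) and $R\le50k$. The last term is $o(\log n)$, so (b) holds for small $\eta$. $\square$

### 2.4 Back to uniform routing: Proof of Theorem 1

Put $L$ balls in every bin of every region given by Lemma 3. This uses at most $L\lceil\sqrt n\rceil n^{1/4}\le n$ balls. Put the remaining balls in distinct bins outside the regions.

For a target $v$, let $\mathcal E_v$ be the event that the stacks of its set $S$ force load $\delta T/2$. It depends only on the first $T$ entries of those stacks. By Lemma 6 and the entropy inequality of Lemma 14, it has probability at least $n^{-1/4}/4$ under the true routing $P$.

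The regions are disjoint, so the events $\mathcal E_v$ are independent. The probability that none occurs is at most $\exp(-n^{1/4}/4)$. If one occurs, then by (5) some bin holds at least $kL/14400$ balls at a time $T\le L^3$. Since $k\ge72$ and $\Delta\le3\log d$, this is $\Omega(L+\log n\sqrt{L/\log d})$. $\square$

## 3 A matching upper bound on expanders

**Theorem 7.** *Fix $\lambda_0<1$ and $c>0$. Suppose that all eigenvalues of $P$ but one are at most $\lambda\le\lambda_0$ in absolute value, and let $\log n\le L\le n$. From any configuration with maximum load at most $L$, w.h.p.*
$$M^{(t)}=O\Big(L+\log n\,\sqrt{L/\log(1/\lambda)}\Big)\qquad\text{for all }t\le n^c.$$
*From an arbitrary configuration, the maximum load falls to $O(\log^2n/\log(1/\lambda))$ within $O(n\log n)$ rounds, w.h.p.*

From now on we index the random choices by time. In round $t$ every bin $w$ picks a uniform neighbor $\xi_w^{(t)}$, and it uses this choice only if it is non-empty. Let $A_u^{(t)}\sim\mathrm{Bin}(d,1/d)$ be the number of bins that pick $u$. If $s\le t$ is the last time at which $u$ is empty, then
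$$Q_u^{(t)}\le1+\sum_{s<j\le t}\big(A_u^{(j)}-1\big).\tag{9}$$
If there is no such time, (9) holds with $s=0$ and with $Q_u^{(0)}$ in place of the leading $1$. We also have
$$\mathbf E\,e^{\theta(A_u^{(t)}-1)}\le e^{\theta^2}\qquad(0\le\theta\le1).\tag{10}$$

The indicators $\mathbf 1\{\xi_w^{(t)}=u\}$ are negatively associated [9]. So are functions of disjoint sets of them, if all are non-decreasing or all are non-increasing. Chernoff bounds apply to such functions. If they are non-negative, the mean of their product is at most the product of their means.

The first lemma carries the empty-bin estimate of [2] over to regular graphs.

**Lemma 8.** *From any configuration, at least $n/10$ bins are empty after one round, with probability at least $1-e^{-n/400}$.*

*Proof.* At least $n/2$ bins have load at most one. Each is picked by no neighbor with probability $(1-1/d)^d\ge1/4$, and is then empty. Apply the Chernoff bound. $\square$

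Let $K=\lceil2\log n/\log(1/\lambda)\rceil$, so that every entry of $P^K$ is at least $1/(2n)$. Since $P$ has trace zero, $\lambda\ge1/(n-1)$, and hence $K=O(\log n/\log(1/\lambda))=O(\log n)$. Define
$$p_v=\sum_{j<K}P^j\mathbf 1_v,\qquad H_v(t)=\langle p_v,Q^{(t)}\rangle .$$
Then $\|p_v\|_1=K$. For large $n$,
$$\|p_v\|_2\le\sum_{j<K}\big(\lambda^j+n^{-1/2}\big)\le C_0:=1+\frac1{1-\lambda_0}.$$

The maximum load may grow during a window of rounds, but the next lemma shows that the bound on these weighted loads is restored at its end.

**Lemma 9.** *Let $T\ge(2400K)^2$ be an integer, and suppose that $H_v(s)\le T/100$ for all $v$. With probability at least $1-Te^{-n/400}-2ne^{-\Omega(T)}$, every bin is empty at some time in $[s,s+T)$, and $H_v(s+T)\le T/100$ for all $v$.*

*Proof.* Let $E_t$ be the number of empty bins at time $t$. Since $Pp_v-p_v=P^K\mathbf 1_v-\mathbf 1_v$,
$$\mathbf E\big[H_v(t+1)-H_v(t)\mid Q^{(t)}\big]\le\mathbf 1\{Q_v^{(t)}=0\}-\frac{E_t}{2n}.$$
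The centered increment is the sum, over non-empty bins $w$, of the independent terms $p_v(\xi_w^{(t+1)})-Pp_v(w)$. Put $\theta=1/(800C_0^2)$. Using $e^y\le1+y+y^2$ for $y\le1$, the conditional moment generating function of this sum at $\theta$ is at most
$$\exp\Big(\theta^2\sum_wP(p_v^2)(w)\Big)\le e^{\theta^2C_0^2}=e^{\theta/800}.$$
So the $T$ centered increments sum to at most $T/100$, except with probability $e^{-\Omega(T)}$.

Suppose that this holds for all $v$, and that $E_t\ge n/10$ for $s<t<s+T$, as in Lemma 8. A bin $v$ that is never empty in $[s,s+T)$ would have
$$H_v(s+T)\le\frac T{100}-\frac{T-1}{20}+\frac T{100}<0,$$
which is impossible. This proves the first claim.

By (9), we then have $H_v(s+T)\le K+\langle p_v,Y\rangle$, where
$$Y_u=\max_{s\le j\le s+T}\ \sum_{j<t\le s+T}\big(A_u^{(t)}-1\big).$$
Doob's $L^2$ inequality and (10) give $\mathbf Ee^{yY_u}\le4e^{y^2T}$ for $0\le y\le1$. It follows that
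$$\mathbf Ee^{yY_u}\le\exp\big(3y\sqrt T+y^2T\big)\qquad(0\le y\le1).$$
This is immediate for $y\ge T^{-1/2}$. For smaller $y$, apply Jensen's inequality to the bound $\mathbf Ee^{Y_u/\sqrt T}\le4e$.

The variables $Y_u$ are negatively associated, so
$$\mathbf P\Big(\langle p_v,Y\rangle\ge\frac T{200}\Big)\le\exp\Big(-\frac{\theta T}{200}+3\theta K\sqrt T+\frac{\theta T}{800}\Big)\le e^{-\theta T/400}.$$
As $K\le T/200$, a union bound over $v$ completes the proof. $\square$

*Proof of Theorem 7.* Take $T=\lceil C_1KL\rceil$ for a large constant $C_1$. Then $H_v(0)\le KL\le T/100$. Also $T\ge(2400K)^2$, because $K=O(L)$. Apply Lemma 9 to consecutive windows of length $T$ covering $[0,n^c]$. W.h.p. every bin is empty at some time in every window.

The sum in (9) then has at most $2T$ terms. By (10) with $\theta=\sqrt{\log n/T}$ and a union bound, all such sums are $O(\sqrt{T\log n})$ w.h.p. This gives the first claim.

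At time $T$ every bin has been empty, so $M^{(T)}=O(\sqrt{KL\log n})$. This is at most $L/2$ unless $L=O(K\log n)$. Starting from $L=n$ and halving repeatedly gives the second claim, in $O(Kn)$ rounds in total. $\square$

Combining Theorems 1 and 7 identifies the right notion of legitimacy on strong expanders.

**Corollary 10.** *Let $\log n\le f\le n$. If the process is $f$-stable on a sequence of connected $d$-regular graphs, then $f=\Omega(\log^2n/\log d)$. On strong expanders this condition is also sufficient, and load $O(f)$ is then reached from any configuration within $O(n\log n)$ rounds, w.h.p.*

## 4 Dense graphs

Without expansion, only linear degree guarantees stability.

**Theorem 11.** *Fix $\gamma>0$ and let $n$ be large.*

*(a) Suppose that $n^\gamma\le d=o(n)$ and $nd$ is even. There are a connected $d$-regular graph and a configuration with maximum load at most $\log n$ from which, with probability at least $0.9$, the load reaches $\Omega(\min\{\log n,n/d\}\cdot\log n)$ within $O(\log^3n)$ rounds.*

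*(b) The process is stable on all $d$-regular graphs with $d\ge\gamma n$.*

*Proof.* (a) Take a clique $C$ on $d+1$ vertices and a connected $d$-regular circulant graph on the other vertices. Delete one edge from each, and join their endpoints by two disjoint edges running between the two parts.

Put $m=\lfloor\min\{\log n,n/(d+1)\}\rfloor$ balls in each bin of $C$, and at most one ball in each other bin. Note that $m\to\infty$. Let $T=\lceil\kappa m^2\log n\rceil$ for a small constant $\kappa>0$.

As in [12], we use the potential $\Upsilon=\sum_{u\in C}Q_u^2$. Let $E_t$ now count the empty bins in $C$. Up to time $T$, the set $C$ holds at least $m(d+1)-2T\ge md/2$ balls. Each non-empty bin of $C$ has at least $E_t-1$ empty neighbors. Expanding the squares, the conditional drift of $\Upsilon$ is at most
$$-m\max\{0,E_t-1\}+2(d+1).$$
Since $\Upsilon$ starts at $(d+1)m^2$ and is non-negative, $\mathbf E\sum_{t<T}E_t\le4dT/m$. So $\sum_{t<T}E_t\le400dT/m$ with probability at least $0.99$.

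The number of empty bins that pick a given $u\in C$ in round $t+1$ is conditionally binomial, with mean at most $(E_t+1)/d$. By the exponential supermartingale and a union bound, w.h.p. every $u\in C$ is picked by empty bins at most $2\sum_{t<T}(E_t+1)/d+2\log n$ times. On the previous event this is $O(\kappa m\log n+\log n)$.

The total number of times $u$ is picked is $\mathrm{Bin}(dT,1/d)$. Slud's inequality [15] says that, for success probability at most $1/4$, the binomial upper tail at an integer between the mean and the number of trials is at least the corresponding Gaussian tail. So this total is at least $T+\lfloor\sqrt{T\log d}\rfloor$ with probability at least $d^{-2/3}$. By negative association, w.h.p. this happens for some $u\in C$. That bin releases at most $T$ balls, so
$$Q_u^{(T)}\ge\sqrt{\kappa\gamma}\,m\log n-O(\kappa m\log n+\log n).$$
This is $\Omega(m\log n)$ for small $\kappa$.

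(b) Let $m=\lceil2/\gamma\rceil$ and $\rho=4^{-m-1}$. In any configuration, each bin has at least $d/2$ neighbors with load at most $m$. With probability at least $4^{-m}$, such a neighbor is not picked in the next $m$ rounds, and it is then empty. By the Chernoff bound, w.h.p. every bin has at least $\rho d$ empty neighbors at all times in $[m,n^c]$.

While this holds, the number $Z$ of balls entering a given bin in one round satisfies, conditionally on the past,
$$\mathbf Ee^{\rho(Z-1)}\le\exp\big((1-\rho)(e^\rho-1)-\rho\big)\le1.$$
So w.h.p., in every subinterval of $[m,n^c]$, the arrivals at any bin exceed the number of rounds by $O(\log n)$ at most. The first $m$ rounds add $O(\log n)$ arrivals, by (10). Inequality (9) also holds with actual arrivals in place of $A_u^{(j)}$, and it gives $M^{(t)}\le M^{(0)}+O(\log n)$ for all $t\le n^c$. $\square$

## 5 Conclusions and Open Questions

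The stability theorem of [2] extends to regular graphs of linear degree and to strong expanders of polynomial degree. It extends to no connected regular graph of subpolynomial degree. On a connected regular graph of bounded degree, even a fault that leaves only $O(\log n)$ balls per bin can later require buffers of size $\Omega(\log^{3/2}n)$.

Theorem 1 is optimal as a bound valid for all connected regular graphs, but particular graphs can be worse, as Theorem 11(a) shows. On the ring we expect the worst load from a legitimate start to be of order $\log^2n$; we have proved only $\Omega(\log^{3/2}n)$. It would also be interesting to characterize the stable graphs in the range $n^{\Omega(1)}\le d=o(n)$.

## References

[1] D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[2] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, G. Posta. Self-stabilizing repeated balls-into-bins. *Distributed Computing* 32, 2019. arXiv:1501.04822.

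[3] L. Becchetti, A. Clementi, E. Natale, F. Pasquale. Probabilistic self-stabilization. arXiv:1507.06707, 2015.

[4] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, R. Silvestri. Plurality consensus in the gossip model. *SODA*, 2015.

[5] S. Blachère, S. Brofferio. Internal diffusion limited aggregation on discrete groups having exponential growth. *Probability Theory and Related Fields* 137, 2007.

[6] A. Bou-Rabee, Y. Peres, E. Sava-Huss. Divisible sandpiles via random walks in random scenery. arXiv:2604.13968, 2026.

[7] N. Cancrini, G. Posta. Mixing time for the repeated balls into bins dynamics. arXiv:2001.11246, 2020.

[8] P. Diaconis, W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49, 1991.

[9] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13, 1998.

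[10] M. Harchol-Balter, D. Wolfe. Bounding delays in packet-routing networks. *STOC*, 1995.

[11] F. P. Kelly. *Reversibility and Stochastic Networks.* Wiley, 1979.

[12] D. Los, T. Sauerwald. Tight bounds for repeated balls-into-bins. *STACS*, 2023. arXiv:2203.12400.

[13] L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis* 30, 2009.

[14] R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *International Mathematics Research Notices*, 2018.

[15] E. V. Slud. Distribution inequalities for the binomial law. *Annals of Probability* 5, 1977.

[16] G. D. Stamoulis, J. N. Tsitsiklis. The efficiency of greedy routing in hypercubes and butterflies. *IEEE Transactions on Communications* 42, 1994.

# Appendix

## A Standard estimates

The first bound is well known for continuous-time and lazy walks [1, Chapter 6], [14]. We include a proof for the simple walk.

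**Lemma 12.** *On a connected regular graph, $P^t(u,w)\le\max\{16/\sqrt{t+1},\,4/n\}$ for all $u,w,t$.*

*Proof.* This is trivial for $t\le1$. Let $t\in\{2j,2j+1\}$ with $j\ge1$. Put $y=\frac12(P^{2j}+P^{2j+1})\mathbf 1_u$ and $m=\max y$. Then $P^t(u,w)\le2m$ and $m\le1/d$. We may assume $m>2/n$, so the set $A=\{y\ge m/2\}$ has size at most $2/m<n$.

Take a shortest path $x_0,\dots,x_\ell$ from a maximizer of $y$ to $V\setminus A$. The neighborhoods of $x_0,x_3,x_6,\dots$, with indices at most $\ell-2$, are disjoint subsets of $A$. Hence $\ell d\le6/m+d\le7/m$. By Cauchy–Schwarz along the path,
$$\langle y,y-Py\rangle\ge\frac{m^2}{4\ell d}\ge\frac{m^3}{28}.$$
For $x\in[-1,1]$ we have $x^{4j}(1+x)^2(1-x)/4\le x^{2j}/(2j+2)$. The spectral theorem gives
$$\langle y,y-Py\rangle\le\frac{P^{2j}(u,u)}{2j+2}\le\frac m{j+1}.$$
Thus $m^2\le28/(j+1)\le56/(t+1)$. $\square$

**Lemma 13.** *Let $\theta\in(0,1)$ and $h>0$.*

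*(a) If a counting process $N$ has intensity at most $1-\theta$, then $\mathbf P(\exists t:N(t)>t+h)\le e^{-\theta h}$.*

*(b) If $N$ is a Poisson process of rate at least $1+\theta$, then $\mathbf P(\exists t:N(t)<(1+\theta/2)t-h)\le e^{-\theta h/2}$.*

*Proof.* We have $(1-\theta)(e^\theta-1)\le\theta$ and $(1+\theta)(1-e^{-\theta/2})\ge\frac\theta2(1+\frac\theta2)$. So $\exp(\theta(N(t)-t))$ in case (a), and $\exp(\frac\theta2((1+\frac\theta2)t-N(t)))$ in case (b), are supermartingales. Apply the maximal inequality. $\square$

**Lemma 14.** *If $\mathrm{KL}(\tilde{\mathbf P}\,\|\,\mathbf P)\le\kappa$ and $\tilde{\mathbf P}(\mathcal E)\ge1/2$, then $\mathbf P(\mathcal E)\ge e^{-2\kappa}/4$.*

*Proof.* By the data-processing inequality, $\kappa\ge\tilde{\mathbf P}(\mathcal E)\log(1/\mathbf P(\mathcal E))-\log2$. $\square$
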